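# How Many Channels Replace a Spatial Graph Convolution? A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spatial Graph Convolutional Network (SGCN) weights each neighbor by a function of its position relative to the receiving node. Its natural competitor, pos-GCN, appends coordinates to the node features and sums over neighbors without weights. We ask how many channels pos-GCN must aggregate to reproduce a spatial convolution exactly. On images with an $n$-entry mask, the worst-case answer is $\Theta(n)$ with one or two layers and $\Theta(\sqrt n)$ with any larger number. The lower bounds hold for a single SGCN filter, and the upper bounds hold for arbitrary edge weights. On periodic point clouds with degrees of order $\Delta$, the drop occurs already at two layers. The cost falls from $\Omega(\Delta)$ to $\Theta(\sqrt\Delta)$ for evenly spread planar clouds, and to the same order up to a logarithm for random clouds in every dimension $t\ge2$.

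## 1 Introduction

A Graph Convolutional Network (GCN) computes one message at each node and delivers it to all neighbors of that node [2]. An image filter treats every neighbor differently. Danel et al. [1] closed this gap with SGCN, whose edge weights are ReLU functions of relative positions, and proved that one SGCN layer can express any image convolution. They also tested pos-GCN, an ordinary GCN that receives coordinates as features, and found it weaker on two of three chemical datasets. Their comparison was experimental. Since coordinates identify the nodes, a large enough pos-GCN can imitate SGCN on a fixed graph, and the question is at what cost.

Related comparisons appear in several areas. Tailor et al. [3] found that messages depending only on the sender can be competitive in practice. Grohe and Rosenbluth [4] showed that such messages lose no expressivity when the network may depend on the graph size, but do lose some otherwise. In graph signal processing, Segarra et al. [5] gave spectral conditions for implementing a linear operator with node-dependent coefficients, and Coutino et al. [6] introduced edge-dependent coefficients to reduce communication. Loukas [7] obtained depth–width lower bounds from cuts crossed by few edges. The best earlier upper bound we know for our problem is the standard one of one channel per neighbor, obtained with Vandermonde codes as in index coding [8].

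In this paper, we show that on geometric graphs the right count is the square root of the number of neighbors. The saving comes from nodes that relay partial sums, with coefficients chosen so that unwanted terms cancel. This idea is known from wireless networks, where about $K^2$ relays with generic gains can cancel the interference among $K$ pairs of users [9]. Here all gains are 0 or 1 and are fixed by the geometry. Cancellation then saves at most a constant factor on a clique, and in two layers it also fails at the corner of an image.

We prove the following results.

- One explicit SGCN filter on an $n$-entry mask costs pos-GCN $\Omega(n)$ channels in at most two layers, and $\Omega(\sqrt n)$ channels at any depth (Theorem 1).
- Three layers with $37\sqrt n$ channels in total compute every convolution with such a mask, even one whose weights vary between pixels. Away from the border, two layers suffice (Theorem 2).
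- On periodic point clouds with a cutoff radius, two layers attain the square-root bound, up to a logarithm in the random case, and no depth improves on it (Theorem 3).

## 2 Graph convolutions with absolute positions

This section defines the cost that we study. It then gives the construction behind our upper bounds and two tools for lower bounds.

The graph is undirected and has a loop at every node. Its nodes $i\in V$ have distinct positions $p_i$, neighborhoods $N_i$ and inputs $h_i\in[0,1]$. We write $e_i$ for the standard basis vectors, $\chi_i$ for the indicator vector of $N_i$, and $\odot$ for the entrywise product. A matrix $M$ is *local* if $M_{ij}=0$ whenever $j\notin N_i$.

### 2.1 Channels

One SGCN filter aggregates a single number at each node,

$$\bar h_i=\sum_{j\in N_i}\mathrm{ReLU}\big(\omega^\top(p_j-p_i)+\omega_0\big)\,h_j. \tag{1}$$

Every linear combination of such filters is a local matrix.

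A *pos-GCN* with $L$ layers starts from $s_i^0=(p_i,h_i)$ and computes

$$g_i^l=\sum_{j\in N_i}\psi_l(s_j^{l-1})\in\mathbb R^{w_l},\qquad s_i^l=(s_i^{l-1},g_i^l).$$

Its output at $i$ is $\phi(s_i^L)$. The maps $\psi_l$ and $\phi$ are ReLU networks of any size. Thus we allow skip connections and deep node-wise networks, which the basic GCN layer in [1] does not have.

The *number of channels* is $W=w_1+\dots+w_L$. It counts the real numbers that each node sends to its neighbors. Let $W_L(M)$ be the least $W$ with which a pos-GCN of at most $L$ layers outputs $Mh$ for every $h\in[0,1]^V$.

In a *linear scheme*, each node applies its own linear maps to its input and to the aggregates it has received. Every linear scheme is a pos-GCN with the same layers and channels. To see this, choose ReLU networks $\theta_i$ with $\theta_i(p_i)=1$ and $\theta_i(p_j)=0$ for $j\ne i$. If node $i$ is to apply the functional $f_i$, use

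$$\sum_i\Big[\mathrm{ReLU}\big(f_i(s)-C(1-\theta_i(p))\big)-\mathrm{ReLU}\big(-f_i(s)-C(1-\theta_i(p))\big)\Big].$$

The states are bounded, so for large $C$ this equals $f_i(s)$ at $p=p_i$.

### 2.2 Relays

Fix *sources* $A\subset V$, *targets* $B\subset V$ and an integer $w$. Label the nodes of $A\cup B$ by distinct real numbers. Let $U$ be the space of functions on $A\cup B$ that are polynomials of degree less than $w$ in the label. An element of $U$ can take any prescribed values at any $w$ nodes.

Define the following spaces of matrices, with rows restricted to $B$ and columns to $A$:

$$\mathcal D=\mathrm{span}\{e_b(\chi_b\odot u)^\top: b\in B,\ u\in U\},$$

$$\mathcal R_z=\mathrm{span}\{(\chi_z\odot v)(\chi_z\odot u)^\top: u,v\in U\}.$$

**Lemma 1.** *Every matrix in $\mathcal D$ is computed by a one-layer linear scheme with $w$ channels. Every matrix in $\mathcal D+\sum_{z\in V}\mathcal R_z$ is computed by a two-layer linear scheme with $2w$ channels. A matrix in $\mathcal D$ is local, and it can be prescribed arbitrarily at $w$ adjacent sources in each row.*

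*Proof.* Let $u_1,\dots,u_w$ span $U$. In the first layer, source $a$ sends $(u_c(a)h_a)_{c\le w}$, so node $z$ receives $g_z^1=\big((\chi_z\odot u_c)^\top h_A\big)_{c\le w}$. Linear readouts of $g_b^1$ give $\mathcal D$.

In the second layer, node $z$ sends $E_zg_z^1$ for a $w\times w$ matrix $E_z$, and target $b$ adds $\sum_c u_c(b)\,g^2_{b,c}$ to its output. Node $z$ thereby contributes the matrix

$$\sum_{c,c'}(E_z)_{cc'}(\chi_z\odot u_c)(\chi_z\odot u_{c'})^\top,$$

which is an arbitrary element of $\mathcal R_z$. The last assertion follows by interpolation. ∎

### 2.3 Obstructions

Our first lower bound combines a dimension argument in the style of Abelson [10] with cuts of low rank [11]. Such cuts may be crossed by many edges.

**Lemma 2.** *Let $X\subset V$ be partitioned into $\sigma$ segments, so that each node outside $X$ is adjacent to all or none of each segment. Suppose that $A\subset X$, $B\cap X=\emptyset$, and the block $M_{B,A}$ is invertible. Then $W_L(M)\ge|A|/\sigma$ for every $L$.*

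*Proof.* Set the inputs outside $A$ to zero. For each layer and each segment, record the sum of the messages sent from that segment. This record is a continuous map $[0,1]^A\to\mathbb R^{\sigma W}$. By induction on the layer, it determines the states of all nodes outside $X$. It therefore determines the outputs on $B$, and hence $h_A$. So the map is injective, and invariance of domain gives $\sigma W\ge|A|$. ∎

For example, on a clique any $X$ is a single segment. A generic matrix then needs $\lfloor |V|/2\rfloor$ channels at every depth, so the square-root law does not hold for all graphs.

**Lemma 3.** *Let $\bar d$ be the average of $|N_i|$. Almost every local matrix $M$ satisfies*

$$W_1(M)\ge\frac{\bar d-1}{2},\qquad W_L(M)\ge\sqrt{2\bar d}-2\quad\text{for all }L.$$

*Proof.* Take a pos-GCN that computes $M$ with $W$ channels. Go through the ReLU units of all nodes in order of evaluation. At each unit, shrink a nonempty open set of inputs so that its argument is nonnegative throughout or nonpositive throughout. On the final set every node applies affine maps. Dropping the constants gives a linear scheme for $M$.

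Number the channels in order of layers. A message in channel $c$ is a combination of the node's input and at most $c-1$ earlier aggregates, and the output has $W+1$ coefficients. So each node has at most $\binom{W+2}{2}$ coefficients, and only $2W+1$ if there is one layer.

The entries of $M$ are polynomials in these coefficients. Local matrices form a space of dimension $|V|\bar d$, in which a polynomial image of a space of smaller dimension has measure zero. Hence almost every $M$ requires $\binom{W+2}2\ge\bar d$, and $2W+1\ge\bar d$ for one layer. ∎

## 3 Relation between pos-GCN and SGCN on images

We use the graph from the proof of [1, Theorem 1]. Its nodes are the pixels $i=(x_i,y_i)\in\{0,\dots,N-1\}^2$, and $j\in N_i$ if $\|j-i\|_\infty\le k$. The mask has side $m=2k+1$ and $n=m^2$ entries. We assume $k\ge2$ and $N\ge2m$.

**Lower bounds.** Put $q=\lfloor k/2\rfloor$, so that $q\ge m/7$. Let $M^*$ be the matrix of the single filter (1) with $\omega=(q+1,-q)$ and $\omega_0=1$.

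**Theorem 1.** *We have*

$$W_2(M^*)\ge q^2=\Omega(n),\qquad W_L(M^*)\ge\frac{2q^2}{9m}=\Omega(\sqrt n)\quad\text{for all }L.$$

*Both bounds hold even if $\psi_l$ and $\phi$ are arbitrary continuous maps.*

*Proof.* Let $A=\{0,\dots,q-1\}^2$ and $B=A+(q,q+1)\subset[q,k]^2$. All pixels of $A\cup B$ are mutually adjacent. The integer vectors orthogonal to $\omega$ are the multiples of $(q,q+1)$, so $\omega^\top a$ takes distinct integer values on $A$. For $a,a'\in A$ and $b=a'+(q,q+1)$,

$$M^*_{ba}=\mathrm{ReLU}(\omega^\top a-\omega^\top a'+1).$$

Order $A$ by $\omega^\top a$, as in [1]. Then $M^*_{B,A}$ is triangular with unit diagonal, hence invertible.

Consider a network with two layers, and set the inputs outside $A$ to zero. First-layer messages then vary only on $A$. Second-layer messages vary only on $A^+=\{0,\dots,q-1+k\}^2$. Every $b\in B$ is adjacent to all of $A^+$. So the outputs on $B$ are determined by the sum of first-layer messages over $A$ and the sum of second-layer messages over $A^+$. These $W$ numbers depend continuously on $h_A$ and determine it. By invariance of domain, $W\ge q^2$.

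For arbitrary depth, take the real intervals

$$I_s=[sm/2,\ sm/2+q-1],\qquad s\in\mathbb Z.$$

A segment is the set of pixels in one row whose first coordinate lies in one $I_s$. Let $X$ be the union of the segments. The neighborhood of a pixel $i\notin X$ extends horizontally over the interval $(x_i-m/2,\ x_i+m/2)$. Both endpoints are congruent to $x_i$ modulo $m/2$, so neither lies in any $I_s$. Hence $i$ is adjacent to all or none of each segment.

Let $r=\lfloor N/m\rfloor\ge2$. There are at most $2(r+1)$ segments in a row and at most $(r+1)m$ rows. Translate $A$ and $B$ by the $r^2$ vectors in $m\{0,\dots,r-1\}^2$. The copies of $A$ lie in $X$, and the copies of $B$ lie outside it. Different copies of $A\cup B$ are at distance at least $k+1$, so the combined block of $M^*$ is block diagonal and invertible. Lemma 2, whose proof uses only continuity, gives

$$W\ge\frac{r^2q^2}{2(r+1)^2m}\ge\frac{2q^2}{9m}.\qquad∎$$

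The bound also has a finite-precision form. Suppose that the messages are integers of magnitude at most $2^\gamma$, and that the output errors on binary images are below $1/2$. Rounding recovers the exact outputs, so the record in Lemma 2 still determines the binary inputs on the copies of $A$. Counting records gives $W=\Omega(\sqrt n/(\gamma+\log n))$.

**Upper bounds.** Up to constants, no local matrix is harder than this one filter.

**Theorem 2.** *Every local matrix $M$ satisfies $W_1(M)\le n$ and $W_3(M)\le37\sqrt n$. Moreover, two layers with $8\sqrt n$ channels compute $(Mh)_b$ at all pixels $b\in[k+1,N-k-2]^2$.*

*Proof.* The first bound is Lemma 1 with $w=n$. For the others, take $A=B=V$ and $w=4m$.

*Crossing pairs.* Call $(b,a)$ *crossing* if the pixels of some $2\times2$ block can be labelled $z_{\alpha\beta}$, with $\alpha,\beta\in\{0,1\}$, so that $z_{\alpha\beta}$ is adjacent to $a$ exactly when $\alpha=1$ and to $b$ exactly when $\beta=1$.

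At most $(m+1)^2-(m-1)^2=w$ pixels are adjacent to some but not all of the block, and they include $a$ and $b$. Choose $u,v\in U$ that agree on these pixels with $e_a$ and $e_b$, respectively. Then $\chi_{z_{\alpha\beta}}\odot u=u^0+\alpha e_a$ and $\chi_{z_{\alpha\beta}}\odot v=v^0+\beta e_b$ for fixed vectors $u^0,v^0$. Consequently,

$$e_be_a^\top=\sum_{\alpha,\beta}(-1)^{\alpha+\beta}(v^0+\beta e_b)(u^0+\alpha e_a)^\top\in\sum_z\mathcal R_z. \tag{2}$$

A sufficient condition for $(b,a)$ to be crossing is

$$a-b\in[1,2k]^2,\qquad x_a\ge k+1,\qquad y_b\le N-k-2. \tag{3}$$

Indeed, the block $\{x_a-k-1,\,x_a-k\}\times\{y_b+k,\,y_b+k+1\}$ then lies in the image. Within it, the column decides adjacency to $a$ and the row decides adjacency to $b$. Reflections of the image give three more versions of (3).

*Two layers.* Set to zero the rows of $M$ outside $[k+1,N-k-2]^2$. For a pixel $b$ in this square, (3) and its reflections show that $(b,a)$ is crossing for every $a\in N_b$ outside the row and column of $b$. Only $4k+1\le w$ neighbors remain. Choose $D\in\mathcal D$ that agrees with $M$ at those entries and vanishes on the rows set to zero. Then $M-D$ is supported on crossing pairs. By (2) and Lemma 1, two layers with $8m$ channels compute $M$.

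*Three layers.* We use an extra layer to move the data away from the border. Call $(b,j)$ *regular* if $\|b-j\|_\infty\le k-1$ and $j$ is in neither the first nor the last column. Each $b$ has fewer than $10k$ neighbors $j$ for which $(b,j)$ is not regular. By Lemma 1, a separate set of $10k$ first-layer channels computes a local matrix $D$ such that $M-D$ is supported on regular pairs.

Give pixel $(x,y)$ the color $(\lfloor x/m\rfloor,\lfloor y/m\rfloor)\bmod2$. With four more first-layer channels, each pixel $a$ obtains, for every color $c$, the sum $G_a^c$ of the inputs of color $c$ in $N_a$.

Consider a regular pair $(b,j)$ with $x_j,y_j\le(N-1)/2$, and let $c$ be the color of $j$. As in a summed-area table [12],

$$h_j=\sum_{\alpha,\beta\in\{0,1\}}(-1)^{\alpha+\beta}\,G^c_{j+(k+\alpha,\,k+\beta)}. \tag{4}$$

This holds because the alternating sum of the four windows is supported on $j+\{0,m\}^2$, where only $j$ has color $c$.

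Each pixel $a=j+(k+\alpha,k+\beta)$ in (4) lies in the image, and $(b,a)$ satisfies (3). The first two conditions follow from regularity. The third follows from $y_b\le(N-1)/2+k-1$ and $N\ge4k+2$. If $j$ lies in another quadrant, reverse the corresponding coordinate directions; the same argument applies.

Substituting (4), we obtain $(M-D)h=\sum_cM^cG^c$, where each of the four matrices $M^c$ is supported on crossing pairs. By (2) and Lemma 1, layers two and three compute each term with $8m$ channels. The total is $10k+4+32m\le37m$. ∎

Theorems 1 and 2 determine the worst-case cost at every depth. It is $\Theta(n)$ for $L\le2$ and $\Theta(\sqrt n)$ for $L\ge3$, whether the worst case is taken over single SGCN filters, convolutions, or all local matrices.

## 4 Irregular graphs: a case study in periodic point clouds

In molecular simulation, atoms are commonly placed in a periodic box and joined within a cutoff radius. Accordingly, we place the nodes on the flat torus $(\mathbb R/R\mathbb Z)^t$, where $t\ge2$ and $R\ge10$, and join nodes at Euclidean distance at most 1. We identify nodes with their positions. All constants in this section depend only on $t$.

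**Theorem 3.** *There are constants $C,c>0$ with the following properties.*

*(a) Let $t=2$ and $\Delta=\varepsilon^{-2}\ge C$. Suppose that distinct nodes are at least $\varepsilon$ apart and that every point of the torus is within $\varepsilon$ of a node. Then every local matrix satisfies $W_2(M)\le C\sqrt\Delta$.*

*(b) Let the nodes form a Poisson process of intensity $\Delta\ge1$, and let $\nu=\Delta R^t$ be their expected number. If $\Delta\ge C\log^2\nu$, then with probability at least $1-1/\nu$, every local matrix satisfies $W_2(M)\le C\sqrt\Delta\,\log\nu$.*

*In case (a), and on the same event in case (b), almost every local matrix satisfies $W_1(M)\ge c\Delta$ and $W_L(M)\ge c\sqrt\Delta$ for all $L$.*

*Proof.* Partition the torus into equal cubes of diameter between $1/20$ and $1/10$. The nodes in a cube form a clique, so by the Cauchy–Schwarz inequality $\bar d$ is at least the average number of nodes per cube. This is $\Omega(\Delta)$ in (a). It is also $\Omega(\Delta)$ in (b) unless $|V|<\nu/2$, which has probability at most $e^{-\nu/8}$. Lemma 3 gives the lower bounds. We prove the upper bounds in five steps.

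*Step 1: localization.* For a cube $Q$, let $Q^+$ be the set of points within distance 1 of it. In (a), the *task* of $Q$ has as sources $A$ the nodes in $Q$, and as targets $B$ the nodes in $Q^+$. In (b), first assign the nodes independently and uniformly to three classes. Each cube then has three tasks. Each task reserves one class for relays and forms $A$ and $B$ from the other two.

Every edge lies in $B\times A$ for some task, so every local matrix is a sum of matrices supported on tasks. We will show, for a suitable $w$, that every task satisfies

$$\mathcal D+\sum_{z\in V}\mathcal R_z=\mathbb R^{B\times A}. \tag{5}$$

Since $\mathcal R_z=0$ for $z\notin Q^+$, the scheme of Lemma 1 involves only nodes in $Q^+$. Tasks whose cubes are more than 3 apart can therefore share channels. Greedy coloring divides the tasks into $O(1)$ groups of this kind, so (5) implies $W_2(M)=O(w)$.

Fix a task. As $R\ge10$, we may work in $\mathbb R^t$. We define $\chi_z$ and $\mathcal R_z$ for every point $z$, whether or not it is a node. For a parameter $0<\delta\le1/3200$, let

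$$S_z=\{x:\ \big||x-z|-1\big|\le320\delta\}.$$

We use the following condition.

**(S)** Every shell $S_z$ and every closed ball of radius $320\delta$ contains fewer than $w/2$ nodes of $A\cup B$.

*Step 2: triangular matrices.* Assume (S). The *length* of a pair $(b,a)\in B\times A$ is $|b-a|$, which is at most $1.1$. Order the pairs by increasing length, breaking ties arbitrarily. The *pivot* of a nonzero matrix is the last pair in its support. Orthogonal complements below refer to the entrywise inner product.

The pivot of a nonzero $Y\in\mathcal D^\perp$ has length greater than $320\delta$. Otherwise, by (S), each row $b$ of $Y$ would be supported on fewer than $w$ sources, all adjacent to $b$. That row is orthogonal to $\chi_b\odot u$ for every $u\in U$, so it would vanish.

Fix a *scale* $\lambda\in[320\delta,1.1]$ and put $\eta=8\delta/\lambda$, so that $7\delta<\eta\le1/40$. A *quadruple* at this scale consists of points $z_1,z_1',z_2,z_2'$ with

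$$|z_1-z_2|\le7\eta,\qquad |z_s-z_s'|\le2\delta\quad(s=1,2).$$

It *resolves* a pair $(b,a)$ of length in $[\lambda,2\lambda]$ if:

- $1-\delta\le|z_s-a|\le1<|z_s'-a|$ for $s=1,2$;
- $b$ is adjacent to both $z_1,z_1'$ and to neither of $z_2,z_2'$.

We claim that in this case $\mathcal R_{z_1}+\mathcal R_{z_1'}+\mathcal R_{z_2}+\mathcal R_{z_2'}$ contains a matrix $Z_{ba}$ whose *first* nonzero entry is at $(b,a)$.

By (S), choose $u\in U$ equal to 1 at $a$ and to 0 at the other nodes of $A\cup B$ in $S_{z_1}\cup S_{z_2}$. Choose $v$ in the same way for $b$. A node adjacent to exactly one of $z_s,z_s'$ lies in $S_{z_s}$. Hence

$$\chi_{z_s}\odot u-\chi_{z_s'}\odot u=e_a,\qquad \chi_{z_s}\odot v=\chi_{z_s'}\odot v,$$

and so $(\chi_{z_s}\odot v)e_a^\top\in\mathcal R_{z_s}+\mathcal R_{z_s'}$. Set

$$Z_{ba}=\big((\chi_{z_1}-\chi_{z_2})\odot v\big)e_a^\top.$$

Its entry at $(b,a)$ is 1. Suppose that an earlier entry $(b',a)$ is nonzero. Then $|b'-a|\le2\lambda$, and $b'$ is adjacent to exactly one of $z_1,z_2$. The difference

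$$|b'-z_1|^2-|b'-z_2|^2=|a-z_1|^2-|a-z_2|^2+2\langle b'-a,\,z_2-z_1\rangle$$

has absolute value at most $2\delta+28\lambda\eta=226\delta$. Since 1 lies between the two squared distances on the left, $b'\in S_{z_1}$. Thus $v(b')=0$, a contradiction. This proves the claim.

*Step 3: many quadruples resolve each pair.* Take a pair of length $\ell\in[\lambda,2\lambda]$. Place $a$ at the origin and write $b=\ell e$ with $|e|=1$. For a unit vector $\theta$, put $\tau(\theta)=\langle\theta,e\rangle-\ell/2$. Then $|\theta-b|^2=1-2\ell\tau(\theta)$. As $|\theta-b|+1\le3.1$ and $2\ell\eta\ge16\delta$,

$$\tau(\theta)\ge\eta\ \Rightarrow\ |\theta-b|<1-5\delta,\qquad \tau(\theta)\le-\eta\ \Rightarrow\ |\theta-b|>1+5\delta. \tag{6}$$

Choose the points as follows.

1. Let $z_1=r_1\theta_1$, where $r_1\in[1-\delta,1]$ and $\theta_1$ is a unit vector with $\tau(\theta_1)\in[\eta,2\eta]$.
2. Move $\theta_1$ along its meridian with poles $\pm e$ to the point $\theta^*$ with $\tau(\theta^*)=-2\eta$. On this arc $|\langle\theta,e\rangle|\le0.6$, so its length is at most $4\eta/0.8=5\eta$. Let $z_2=r_2\theta_2$, where $r_2\in[1-\delta,1]$ and $\theta_2$ is a unit vector within $\eta$ of $\theta^*$.
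3. Let $z_s'=z_s+\xi_s$, where $|\xi_s|\le2\delta$ and $\langle\xi_s,\theta_s\rangle>\delta$.

Then $|z_1-z_2|\le6\eta+2\delta\le7\eta$, $\tau(\theta_2)\le-\eta$ and $|z_s'|>1$. Both $z_s$ and $z_s'$ are within $3\delta$ of $\theta_s$. By (6), every such quadruple resolves $(b,a)$.

We need two consequences. First, each successive choice ranges over a set that contains a closed ball of radius $\delta/4$. For $z_1$ and $z_2$, center it at radius $1-\delta/2$, in a direction with $\tau=3\eta/2$ and in the direction $\theta^*$, respectively. For $z_s'$, center it at $z_s+\tfrac32\delta\theta_s$.

Second, define a measure $\mu_\lambda$ on quadruples, independent of the pair, as follows. Give $z_1$ Lebesgue measure, take $z_2$ uniformly within distance $7\eta$ of $z_1$, and take each $z_s'$ uniformly within distance $2\delta$ of $z_s$. By translation invariance, all four marginals are Lebesgue measure. The allowed $z_1$ have volume $\Omega(\delta\eta)$. The allowed $z_2$ have conditional probability $\Omega(\delta\eta^{t-1}/\eta^t)$, and the allowed $z_s'$ have conditional probability $\Omega(1)$. Therefore

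$$\mu_\lambda\{\text{quadruples resolving }(b,a)\}=\Omega(\delta^2). \tag{7}$$

The exponent 2 depends neither on the scale nor on the dimension.

*Step 4: proof of (a).* Take $\delta=4\varepsilon$. By comparing areas, (S) holds with $w=O(1/\varepsilon)$. If (5) fails, some $Y\ne0$ is orthogonal to its left side. By Step 2, the pivot $(b,a)$ of $Y$ has length $\lambda>320\delta$. Every closed ball of radius $\delta/4$ contains a node, so Step 3 gives a quadruple of nodes that resolves this pair. The supports of $Z_{ba}$ and $Y$ meet only at $(b,a)$. Hence $\langle Z_{ba},Y\rangle\ne0$, a contradiction.

*Step 5: proof of (b).* In higher dimensions the nodes themselves need not form resolving quadruples. We use quadruples only to estimate the effect of one random relay.

Assume (S). For a subspace $K\subset\mathcal D^\perp$, let

$$\rho_K(z)=\dim K-\dim(K\cap\mathcal R_z^\perp).$$

Gaussian elimination gives a basis of $K$ with distinct pivots. Their lengths lie in $(320\delta,1.1]$. So for some scale $\lambda$, the set $J$ of pivots with length in $[\lambda,2\lambda]$ has at least $\dim K/\log_2(1/\delta)$ elements.

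Suppose that a quadruple resolves $d$ pairs of $J$. Take the inner products of their matrices $Z_{ba}$ with the $d$ corresponding basis vectors. The resulting matrix is triangular with nonzero diagonal. Thus the four points together impose at least $d$ independent linear conditions on $K$, and

$$d\le\rho_K(z_1)+\rho_K(z_1')+\rho_K(z_2)+\rho_K(z_2').$$

Integrate against $\mu_\lambda$ and use (7). Since $\rho_K$ vanishes outside $Q^+$, we obtain, for a constant $c_0\in(0,1)$,

$$\int_{Q^+}\rho_K(z)\,dz\ge\kappa\dim K,\qquad \kappa=\frac{c_0\,\delta^2}{\log(1/\delta)}. \tag{8}$$

Now condition on sets $A,B$ that satisfy (S), and choose their labels without reference to the reserved class. The reserved nodes in $Q^+$ are independent uniform points, and their number is Poisson with mean $\Delta\,\mathrm{vol}(Q^+)/3$. Start with $K=\mathcal D^\perp$ and intersect it with $\mathcal R_z^\perp$ for these nodes one at a time. By (8), each node multiplies the expected dimension by at most $1-\kappa/\mathrm{vol}(Q^+)$. Averaging over their number, the final expected dimension is at most

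$$|A|\,|B|\,e^{-\kappa\Delta/3}.$$

This also bounds the conditional probability that (5) fails.

Set $\delta=C_1\log\nu/\sqrt\Delta$ with a large constant $C_1$. We have $\delta\le1/3200$ once $C$ is large in terms of $C_1$. Since $\log(1/\delta)\le\log\nu$, we get $\kappa\Delta\ge c_0C_1^2\log\nu$. There are $O(R^t)$ tasks, each with $\mathbb E\,|A||B|=O(\Delta^2)$. So the probability that some task satisfies (S) but not (5) is at most $1/(3\nu)$.

It remains to ensure (S). Take $w=\lceil C_2\delta\Delta\rceil$ and a $\delta$-net of the torus with $\nu^{O(1)}$ points. Each shell or ball in (S) is contained in one centered at a net point, with $321\delta$ in place of $320\delta$. The number of nodes in such a set is Poisson with mean $O(\delta\Delta)$. A Poisson variable is at least $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. As $\delta\Delta\ge\log\nu$, a large $C_2$ makes (S) hold for all tasks except with probability $1/(3\nu)$.

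The three failure probabilities sum to at most $1/\nu$, and $w=O(\sqrt\Delta\log\nu)$. ∎

**Consequence for SGCN.** In a Poisson cloud, the relative positions along different directed edges, loops excepted, are almost surely distinct. The proof of [1, Theorem 1] applies to any finite set of relative positions. So one SGCN layer with enough filters and a linear readout realizes the off-diagonal part of any local matrix. The diagonal does not affect $W_L$. Theorem 3(b) therefore gives the worst-case cost of replacing an SGCN layer, up to a factor of order $\log\nu$.

## 5 Conclusion

We measured the advantage of relative over absolute positions by the number of channels that a plain graph convolution needs to make up for it. On images, one SGCN filter can be worth $\Theta(n)$ channels against a shallow pos-GCN and $\Theta(\sqrt n)$ against a deep one. The same square root governs point clouds in every dimension from two upward.

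These results count aggregated channels. The constructions depend on the graph and may use large node-wise networks with poorly conditioned weights, so they do not imply savings in parameters or training time. Two questions remain open: whether the logarithm in Theorem 3(b) is needed, and whether a single SGCN filter already forces $\Omega(\sqrt\Delta)$ channels on a random cloud.
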